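\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\emp}{\hat{\mu}_n}
\newcommand{\hm}{\operatorname{hm}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Density Estimation from an Individual Sequence\\ When the Model May Be Wrong}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nobel, Morvai and Kulkarni showed that the limiting density of a numerical sequence can be estimated in $L_1$ if it obeys known local bounds on its variation. Given such bounds, we construct a scheme whose limiting error is at most $2d-d^2/2$ for every sequence that has a limiting density. Here $d$ is the $L_1$ distance from that density to the family defined by the bounds, so that consistency is the case $d=0$. No scheme that is consistent on the family has a smaller worst case error over the densities within any given distance $t\in(0,2)$, even for stationary ergodic data. The upper bound extends to other families on $\R^p$, including mixtures of a bounded number of log-concave densities. For densities on $[0,1)$ and a variation bound $B\ge1$ it has a finite sample form, valid for arbitrary data in $[0,1)$. The remainder has order $(BD)^{1/3}$, where $D$ is the discrepancy between the data and the density, and this order is optimal for $BD\le1$.
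\end{abstract}

\section{Introduction}

Every density can be estimated consistently in $L_1$ from independent observations \cite{DG}. For dependent observations this is no longer so. Gy\"orfi and Lugosi \cite{GL} showed that kernel estimates can fail for a stationary ergodic process, and Adams and Nobel \cite{AN} showed that every procedure fails for some such process.

Nobel, Morvai and Kulkarni \cite{NMK} obtained a positive result that needs no probability model. Their data form a single sequence of numbers whose relative frequencies converge, at no specified rate, to those of a density $f$. They gave a histogram scheme that is $L_1$ consistent if $f$ belongs to a known family $\F(\alpha)$, defined by bounds $\alpha(i)$ on the variation over $[-i,i)$. They also proved that finite variation without a known bound is not enough. Regression is treated in the same way in \cite{MKN}. The statistician must therefore commit to a model in advance. These results say nothing about what happens if the model is slightly wrong, and they give no bound at a finite sample size.

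For independent data the effect of a wrong model has been studied closely. Let $d$ be the $L_1$ distance from $f$ to the model. The estimate of Yatracos \cite{Y} has error at most $3d$ plus a sampling term. Bousquet, Kane and Moran \cite{BKM} reduced the factor to 2 for finite models. Hao, Jain, Orlitsky and Ravindrakumar \cite{HJOR} obtained factors arbitrarily close to 2, at the minimax rate, for piecewise polynomials. Chan, Diakonikolas, Servedio and Sun \cite{CDSS} showed that no factor below 2 holds uniformly in $f$, already for densities with two constant pieces. The upper bounds in these papers rest on a known bound for the sampling error, which tells the procedure how finely to examine the data. An individual sequence comes with no such bound. One can keep the resolution fixed, but then an additive error remains and consistency is lost.

Here we determine the cost of a wrong model in the setting of \cite{NMK}. For the model $\F(\alpha)$, and for every model satisfying a regularity condition given below, we construct a scheme such that
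\[
\limsup_{n\to\infty}\int|\phi_n-f|\ \le\ 2d-\frac{d^2}{2}
\]
for every sequence having a limiting density $f$ (Theorem \ref{main}). There is no additive term, and nothing is assumed about $f$. For $\F(\alpha)$, no consistent scheme has a smaller worst case error within any distance $t\in(0,2)$ of the model, even for ergodic processes (Theorem \ref{lower}). For densities of variation at most $B$ on $[0,1)$, with $B\ge1$, we give a finite sample version and find the best remainder, as a function of the discrepancy, up to an absolute constant (Theorems \ref{finite} and \ref{rem}).

The scheme refines a histogram until one refinement changes it by more than the model allows. It then moves part of the way toward the harmonic mean of the last two histograms. This step cancels the error caused by stopping at a finite resolution. Some correction is necessary: for $\F(\alpha)$, no rule that merely selects a dyadic histogram, as the rule of \cite{NMK} does, satisfies the bound (Theorem \ref{nohist}).

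Several ingredients come from earlier work. That a compact model can replace knowledge of the noise level is a classical principle for ill-posed problems \cite{TGSY}. The stopping rule is a variant of Lepski's method \cite{L} with thresholds set by the bias, as in the treatment of unknown contamination by Liu and Gao \cite{LG}. The cell by cell comparison in Lemma \ref{approx} follows an argument of \cite{CDSS}. The proof of Theorem \ref{lower} combines the random perturbations and birthday argument of \cite{CDSS} with a construction in stages, as in \cite{AN}. The concatenation of sequences in the proof of Theorem \ref{nohist} is that of \cite{NMK}.

\section{The Deterministic Setting}

We follow the terminology of \cite{NMK}, but allow observations in $\R^p$. Write $\lambda$ for Lebesgue measure, $\|\cdot\|$ for the norm of $L_1(\lambda)$, and $\mu_f$ for the probability measure with density $f$. Let $\emp$ be the empirical measure of $x_1,\ldots,x_n$. A sequence $\bx=(x_1,x_2,\ldots)$ is {\em stationary with limiting density} $f$, written $\bx\in\Omega(f)$, if $\emp(A)\to\mu_f(A)$ for every product of intervals $A$. By the ergodic theorem, almost every path of a stationary ergodic process with marginal density $f$ lies in $\Omega(f)$.

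A {\em scheme} is a sequence of real Borel functions $\phi_n(x:x_1,\ldots,x_n)$, and $\phi_n$ also denotes the resulting function of $x$. As in \cite{NMK}, an estimate is not required to integrate to one.

A {\em model} is a nonempty family $\F$ of densities. Put
\[
d(f)=\inf_{q\in\F}\|f-q\|,\qquad \psi(t)=2t-\frac{t^2}{2}\quad(0\le t\le2).
\]
The function $\psi$ is increasing and 2-Lipschitz. For $p=1$ let $V(q:a,b)$ be the total variation of $q$ on $[a,b)$. Given a positive nondecreasing function $\alpha$ on the positive integers, $\F(\alpha)$ consists of the densities with $V(q:-i,i)<\alpha(i)$ for all $i$.

For $l\ge0$ let $\Pi_l$ be the partition of $\R^p$ into half-open dyadic cubes of side $2^{-l}$. All partitions below consist of such cubes, possibly of different sizes. The histogram $\nu\circ\pi$ of a measure $\nu$ is the function equal to $\nu(A)/\lambda(A)$ on each cell $A\in\pi$. Likewise $f\circ\pi$ is the average of $f$ on each cell. By Scheff\'e's lemma, if $\bx\in\Omega(f)$ then for every fixed $\pi$,
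\begin{equation}\label{scheffe}
\|\emp\circ\pi-f\circ\pi\|=\sum_{A\in\pi}|\emp(A)-\mu_f(A)|\to0 .
\end{equation}

The next quantity measures how well $\pi$ resolves the model in the places where $\nu$ has mass:
\[
w(\pi,\nu)=\sup_{q\in\F}\ \sum_{A\in\pi}\min\Big\{2\nu(A),\ \int_A|q-q\circ\pi|\Big\}.
\]
Call $\F$ {\em regular} if $w(\Pi_l,\mu_f)\to0$ as $l\to\infty$ for every density $f$.

\begin{prop}\label{examples}
The following models are regular:
\begin{enumerate}
\item[(a)] $\F(\alpha)$, for every $\alpha$;
\item[(b)] any model whose restrictions to each bounded cube form a totally bounded subset of $L_1$;
\item[(c)] for fixed $J$, the mixtures of at most $J$ densities $q$ whose level sets $\{q>t\}$ are all convex.
\end{enumerate}
\end{prop}

We now define the estimate. Its inputs are the data $x_1,\ldots,x_n$, numbers $\omega_0>0$ and $\eta\in[0,1]$, and partitions $\pi_0,\pi_1,\ldots$ such that each cell of $\pi_{k+1}$ is a proper subset of a cell of $\pi_k$. The partitions may depend on the data. Set
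\[
h_k=\emp\circ\pi_k,\qquad \omega_k=2^{-k}\omega_0,\qquad
\epsilon_k=6\min\{\sqrt{\omega_k},\ \omega_k/\eta\},
\]
where division by $\eta=0$ gives $+\infty$. Stop at the index
\begin{equation}\label{stop}
m=\min\{k\ge0:\ \|h_{k+1}-h_k\|>\epsilon_k\}.
\end{equation}
This index is finite. Otherwise $h_k$ would converge in $L_1$ to a density, although it vanishes outside a set of volume at most $n2^{-k}$. Let $\hm(a,b)=2ab/(a+b)$ be the harmonic mean, with $\hm(0,0)=0$, and define
\begin{equation}\label{est}
g=(1-\theta)\,h_m+\theta\,\hm(h_m,h_{m+1}),\qquad
\theta=\frac{\epsilon_m^2}{\|h_{m+1}-h_m\|^2}.
\end{equation}
Then $g$ is a nonnegative step function with integral at most one.

For a regular model take $\omega_0=1$, $\eta=0$ and $\pi_k=\Pi_{l_k}$. Here $l_{-1}=-1$ and
\begin{equation}\label{levels}
l_k=\min\{l:\ l_{k-1}<l\le n,\ w(\Pi_l,\emp)\le2^{-k}\},
\end{equation}
with $l_k=l_{k-1}+1$ if there is no such $l$. Let $\phi_n^*$ be the resulting estimate $g$. It is Borel measurable, because $w(\Pi_l,\emp)$ and $\emp\circ\Pi_l$ depend only on which cells of $\Pi_l$ contain the observations.

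\begin{thm}\label{main}
Let $\F$ be a regular model, for example $\F(\alpha)$. For every density $f$ and every $\bx\in\Omega(f)$,
\begin{equation}\label{oracle}
\limsup_{n\to\infty}\|\phi_n^*-f\|\ \le\ \psi(d(f))=2d(f)-\frac{d(f)^2}{2}.
\end{equation}
\end{thm}

\begin{cor}
If $\F$ is regular, then \eqref{oracle} holds with probability one for every stationary ergodic process having a marginal density $f$.
\end{cor}

\head{Example:} With $\F=\F(\alpha)$ and $f\in\F(\alpha)$ one recovers the consistency established in Theorem 1 of \cite{NMK}. With the model in Proposition \ref{examples}(c), a single scheme is consistent for all mixtures of $J$ log-concave densities, with no lower bound on their variances. Its limiting error for any other density is at most $\psi$ of the distance to these mixtures.

\medskip
Theorem \ref{main} follows from an inequality that makes no stationarity assumption. For $p=1$ define the discrepancy
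\[
D_n(f)=\sup_I|\emp(I)-\mu_f(I)|,
\]
where $I$ ranges over all intervals. For $B\ge1$ let $\F_B$ be the family of densities $q$ on $[0,1)$ with $V(q:0,1)\le B$. Densities on $[0,1)$ are understood to vanish elsewhere. Put
\[
R_\eta(D)=\min\big\{(BD)^{1/3},\ (BD/\eta)^{1/2}\big\}.
\]

\begin{thm}\label{finite}
Let $g$ be defined by \eqref{stop} and \eqref{est}.
\begin{enumerate}
\item[(a)] Let the model and the data be arbitrary. If $w(\pi_j,\emp)\le\omega_j$ for $0\le j\le k$, then for every density $f$,
\begin{equation}\label{fs}
\|g-f\|\le\psi(d(f))+\eta\,d(f)+4\|h_k-f\circ\pi_k\|+4\epsilon_k .
\end{equation}
\item[(b)] Let $\F=\F_B$, $\pi_k=\Pi_k$ and $\omega_0=B$. For every $n$, all $x_1,\ldots,x_n\in[0,1)$ and every density $f$ on $[0,1)$,
\[
\|g-f\|\le\psi(d(f))+\eta\,d(f)+32\,R_\eta(D_n(f)).
\]
\end{enumerate}
Both statements hold for the histogram $h_m$ in place of $g$ if $\psi(d(f))$ is replaced by $2d(f)$.
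\end{thm}

\head{Remark:} For $\F(\alpha)$ the partitions can be fixed in advance. Choose integers $s_i\ge0$ with $\sum_{i\in\mathbb Z}\alpha(|i|+1)2^{-s_i}\le1$, and let $\pi_k$ cut $[i,i+1)$ into cells of length $2^{-k-s_i}$. Then $\|q-q\circ\pi_k\|\le2^{-k}$ for all $q\in\F(\alpha)$, so \eqref{fs} holds for every $k$ with $\omega_0=1$. Altering a fraction $\kappa$ of the data moves $h_k$ by at most $2\kappa$. Hence, if a sequence in $\Omega(f)$ is altered arbitrarily on a set of times of upper density $\kappa$, the limiting error with $\eta=0$ is at most $\psi(d(f))+8\kappa$. The scheme need not know $\kappa$.

\medskip
The remaining theorems are lower bounds. The first shows that $\psi$ cannot be reduced at any point of $(0,2)$. Its hypothesis holds for every scheme that is consistent for the stationary sequences with limiting density in $\F(\alpha)$.

\begin{thm}\label{lower}
Let $\F=\F(\alpha)$. Suppose that $\|\phi_n-q\|\to0$ in probability for every stationary ergodic process with marginal density $q\in\F(\alpha)$. Then for every $t\in(0,2)$ and $\beta<\psi(t)$ there is a stationary ergodic process, whose marginal density $f$ is a step function with $d(f)\le t$, such that
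\[
\limsup_{n\to\infty}P\{\|\phi_n-f\|>\beta\}\ge\frac12 .
\]
In particular, $\limsup_n\|\phi_n-f\|\ge\beta$ for some $\bx\in\Omega(f)$.
\end{thm}

In Theorem \ref{finite}(b) the remainder has order $D^{1/2}$ for each fixed $\eta>0$, but only $D^{1/3}$ for $\eta=0$. This change of order is unavoidable, and so is the dependence on $B$ and $\eta$.

\begin{thm}\label{rem}
Let $\F=\F_B$ with $B\ge1$, and let $\eta\in[0,1]$. Let $r:(0,1]\to[0,\infty)$ be nondecreasing, with $r(D)\to0$ as $D\to0$. Suppose that some scheme satisfies
\begin{equation}\label{hyp}
\|\phi_n-f\|\le(2+\eta)\,d(f)+r(D_n(f))
\end{equation}
for every $n$, all data in $[0,1)$ and every density $f$ on $[0,1)$. Then
\[
r(D)\ge\frac1{24}\min\{1,R_\eta(D)\}\qquad(0<D\le1).
\]
\end{thm}

By the last sentence of Theorem \ref{finite}, a selected histogram attains the bound $2d(f)$. It cannot attain $\psi(d(f))$.

\begin{thm}\label{nohist}
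Let $\F=\F(\alpha)$. No scheme of the form $\phi_n=\emp\circ\Pi_{k_n}$, where $k_n\ge0$ is a function of $x_1,\ldots,x_n$, satisfies \eqref{oracle} for all stationary sequences.
\end{thm}

Theorems \ref{main} and \ref{finite} and Proposition \ref{examples} are proved in Section \ref{S3}. The lower bounds are proved in Sections \ref{S4}--\ref{S6}.

\section{Proofs of Theorems \ref{main} and \ref{finite}}\label{S3}

The first lemma explains the use of the harmonic mean. For $\pi'=\pi$ it bounds the error of a histogram. When refining the partition changes the histogram, the bound improves by an amount that can be computed from the two histograms alone.

\begin{lem}\label{key}
Let $\pi'$ refine or equal $\pi$. Let $f$ be a density, and put $h=f\circ\pi$, $h'=f\circ\pi'$ and $H=\hm(h,h')$. For every density $q$ that is constant on the cells of $\pi$,
\[
\|H-f\|\le\psi(\|f-q\|)-\tfrac14\|h'-h\|^2 .
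\]
\end{lem}

\noindent{\bf Proof:}
Put $z=\min(f,q)$ and $c=\int z=1-\|f-q\|/2$, so that $\psi(\|f-q\|)=2-2c^2$. Let $y=z\circ\pi$ and $y'=z\circ\pi'$. Then $y\le\min(h,q)$ and $y'\le\min(h',q)$. The harmonic mean is nondecreasing in each argument, so $\hm(y,y')\le\min(H,q)$. Since also $z\le\min(f,q)$, on the set $\{q>0\}$ we have
\[
\min(H,f)\ \ge\ \min(\hm(y,y'),z)\ \ge\ \frac{\hm(y,y')\,z}{q}.
\]
Let $A$ be a cell of $\pi$ on which the constant $y$ is positive. The function $\hm(y,y')$ is constant on the cells of $\pi'$, and $\int_Ay'=y\lambda(A)$. By the Cauchy--Schwarz inequality,
\[
\int_A\hm(y,y')\,z=\int_A\hm(y,y')\,y'=2y\int_A\frac{y'^2}{y+y'}
\ \ge\ 2y\,\frac{(\int_Ay')^2}{\int_A(y+y')}=y^2\lambda(A).
\]
Divide by the value of $q$ on $A$ and sum over these cells. As $y$ vanishes wherever $q$ does, a second application of Cauchy--Schwarz gives
\begin{equation}\label{overlap}
\int\min(H,f)\ \ge\ \int_{\{q>0\}}\frac{y^2}{q}\ \ge\ \Big(\int y\Big)^2=c^2 .
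\end{equation}
A third application, with $0/0=0$, gives
\begin{equation}\label{mass}
1-\int H=\int\Big(\frac{h+h'}2-H\Big)=\int\frac{(h-h')^2}{2(h+h')}\ \ge\ \frac{\|h-h'\|^2}{4}.
\end{equation}
Now substitute \eqref{overlap} and \eqref{mass} in the identity $\|H-f\|=1+\int H-2\int\min(H,f)$. $\Box$

\begin{lem}\label{approx}
With the notation of Lemma \ref{key}, for every model $\F$,
\[
\|H-f\|\le\psi(d(f))+2w(\pi,\mu_f)-\tfrac14\|h'-h\|^2 .
\]
In particular, $\|h-f\|\le\psi(d(f))+2w(\pi,\mu_f)$.
\end{lem}

\noindent{\bf Proof:}
Fix $q\in\F$ and $A\in\pi$, and consider the difference
\[
\int_A|f-q\circ\pi|-\int_A|f-q| .
\]
By the triangle inequality it is at most $\int_A|q-q\circ\pi|$. It is also at most
\[
(\mu_f(A)+\mu_q(A))-(\mu_q(A)-\mu_f(A))=2\mu_f(A).
\]
Summing over $A$ gives $\|f-q\circ\pi\|\le\|f-q\|+w(\pi,\mu_f)$. Apply Lemma \ref{key} to the density $q\circ\pi$, use that $\psi$ is increasing and 2-Lipschitz, and take the infimum over $q$. The last assertion is the case $\pi'=\pi$. $\Box$

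\head{Proof of Theorem \ref{finite}:}
(a) Assume first that $f\circ\pi_k=h_k$, and write $d=d(f)$. For $j\le k$ the measures $\mu_f$ and $\emp$ agree on the cells of $\pi_j$. Thus $w(\pi_j,\mu_f)\le\omega_j$, and Lemma \ref{approx} gives
\begin{equation}\label{hj}
\|h_j-f\|\le\psi(d)+2\omega_j\qquad(0\le j\le k).
\end{equation}
Put $\Delta=\|h_{m+1}-h_m\|$ and $H=\hm(h_m,h_{m+1})$. There are two cases.

Suppose that $m<k$. Then $h_m=f\circ\pi_m$ and $h_{m+1}=f\circ\pi_{m+1}$, so by Lemma \ref{approx},
\[
\|H-f\|\le\psi(d)+2\omega_m-\Delta^2/4 .
\]
Combine this with \eqref{hj}, using the weights $\theta$ and $1-\theta$. Since $\theta\Delta^2=\epsilon_m^2$,
\begin{equation}\label{early}
\|g-f\|\le\psi(d)+2\omega_m-\epsilon_m^2/4 .
\end{equation}
Averaging over cells does not increase the norm, so we also have
\begin{equation}\label{witness}
\epsilon_m<\Delta=\|(f-h_m)\circ\pi_{m+1}\|\le\|f-h_m\|\le2d+2\omega_m .
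\end{equation}
If $\epsilon_m=6\sqrt{\omega_m}$, the right side of \eqref{early} is at most $\psi(d)$. If $\epsilon_m=6\omega_m/\eta$, then \eqref{witness} and $\eta\le1$ give $2\omega_m\le\eta d$. In either event $\|g-f\|\le\psi(d)+\eta d$.

Suppose that $m\ge k$. At every point $H$ lies between $h_m$ and $h_{m+1}$, so $\|g-h_m\|\le\theta\Delta\le\epsilon_m$. By \eqref{stop} and the inequality $\epsilon_{j+1}\le2^{-1/2}\epsilon_j$,
\[
\|g-h_k\|\le\sum_{j=k}^m\epsilon_j\le\frac{\epsilon_k}{1-2^{-1/2}}\le\frac72\,\epsilon_k .
\]
If $\omega_k\le1$ then $2\omega_k\le\epsilon_k/3$, and \eqref{hj} yields $\|g-f\|\le\psi(d)+4\epsilon_k$. If $\omega_k>1$ the same bound is trivial, as $\epsilon_k>6$ and $\|g-f\|\le2$.

Now let $f$ be any density, and put $\delta=\|h_k-f\circ\pi_k\|$. Define $\tilde f=fh_k/(f\circ\pi_k)$ on the cells of $\pi_k$ of positive $\mu_f$-measure, and $\tilde f=h_k$ on the other cells. Then $\tilde f$ is a density, $\tilde f\circ\pi_k=h_k$, and $\|\tilde f-f\|=\delta$. By the two cases above,
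\[
\|g-f\|\le\delta+\psi(d(\tilde f))+\eta\,d(\tilde f)+4\epsilon_k .
\]
Since $|d(\tilde f)-d(f)|\le\delta$ and $t\mapsto\psi(t)+\eta t$ is 3-Lipschitz, \eqref{fs} follows.

For $h_m$ in place of $g$, a change is needed only when $m<k$ and $\epsilon_m=6\sqrt{\omega_m}$. There $\epsilon_m<\Delta\le2$ forces $\omega_m<1$, so \eqref{witness} gives $d\ge2\sqrt{\omega_m}$. Then \eqref{hj} yields $\|h_m-f\|\le\psi(d)+d^2/2=2d$.

(b) On each cell of $\Pi_k$, the function $|q-q\circ\Pi_k|$ is at most the variation of $q$ on that cell. Hence $w(\Pi_k,\emp)\le B2^{-k}=\omega_k$ for every $k$. Let $D=D_n(f)\in(0,1]$ and $R=R_\eta(D)$. As $B\ge1$ and $\eta\le1$, we have $R\ge D$, so there is $k\ge0$ with $R/D\le2^k<2R/D$. For this $k$,
\[
\|h_k-f\circ\Pi_k\|\le2^kD\le2R,\qquad \omega_k\le BD/R .
\]
If $R^3=BD$ then $\sqrt{\omega_k}\le R$, and if $\eta R^2=BD$ then $\omega_k/\eta\le R$. Thus $\epsilon_k\le6R$, and the last two terms of \eqref{fs} add up to at most $32R$. $\Box$

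\head{Proof of Theorem \ref{main}:}
Fix $\bx\in\Omega(f)$. By regularity there are integers $0\le L_0<L_1<\cdots$ with $w(\Pi_{L_j},\mu_f)<2^{-j}$. From the definition of $w$,
\[
|w(\pi,\emp)-w(\pi,\mu_f)|\le2\|\emp\circ\pi-f\circ\pi\| .
\]
Fix $k$. By \eqref{scheffe}, for all large $n$ we have $n\ge L_k$ and $w(\Pi_{L_j},\emp)\le2^{-j}$ for $0\le j\le k$. For such $n$, induction on $j\le k$ shows that the set defining $l_j$ in \eqref{levels} contains $L_j$. So the hypothesis of Theorem \ref{finite}(a) holds, and $l_k\le L_k$. The latter inequality implies
\[
\|h_k-f\circ\pi_k\|\le\|\emp\circ\Pi_{L_k}-f\circ\Pi_{L_k}\|\to0 .
\]
Therefore $\limsup_n\|\phi_n^*-f\|\le\psi(d(f))+24\cdot2^{-k/2}$. Let $k\to\infty$. $\Box$

\head{Proof of Proposition \ref{examples}:}
Let $Q=[-i,i)^p$. The cells outside $Q$ contribute at most $2\mu_f(Q^c)$ to $w(\Pi_l,\mu_f)$, and this is small for large $i$. It suffices to show that, for fixed $i$, the contribution of the cells in $Q$ tends to zero uniformly in $q$.

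In case (a) the contribution is at most $\alpha(i)2^{-l}$. In case (b), the maps $q\mapsto q\circ\Pi_l$ are contractions of $L_1(Q)$ that converge pointwise to the identity. They therefore converge uniformly on totally bounded sets.

In case (c), the contribution of a mixture is at most the sum of the contributions of its components, so we may take $J=1$. Let $C$ be convex. A cell in $Q$ that meets both $C$ and its complement lies within distance $\sqrt p\,2^{-l}$ of the boundary of $C\cap Q$. By the standard volume bound for neighborhoods of convex boundaries, these cells have total volume at most $\gamma_l=O(2^{-l})$, uniformly in $C$.

Fix $K>0$. The cells in $Q$ that meet $\{q>K\}$ have total volume at most $1/K+\gamma_l$. On the other cells $q=\int_0^KI\{q>t\}\,dt$, so the integral of $|q-q\circ\Pi_l|$ over their union is at most $K\gamma_l$. The contribution of $Q$ is thus at most
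\[
2\sup\{\mu_f(E):\lambda(E)\le1/K+\gamma_l\}+K\gamma_l .
\]
Let $l\to\infty$ and then $K\to\infty$, and use the absolute continuity of $\mu_f$. $\Box$

\section{Proof of Theorem \ref{lower}}\label{S4}

Choose integers $1\le a<b$ such that $c=a/b$ satisfies
\[
2(1-c)\le t,\qquad \gamma:=2-2c^2-\frac2b-\beta>0 .
\]
This is possible because $\psi(t)=2-2(1-t/2)^2$. For large $L$ the uniform densities on $[0,L)$ and on $[0,cL)$ both belong to $\F(\alpha)$. Measuring length in units of $L$ changes no $L_1$ distance. We may therefore assume that the model contains the uniform densities $u$ on $[0,1)$ and $q$ on $[0,c)$.

Suppose that the first conclusion of the theorem fails. We construct an ergodic process with marginal density $u$ for which the scheme is not consistent.

\head{Perturbed densities.} Describe a point of $[0,1)$ by its digits $Z_1,Z_2,\ldots$ in base $b$. For $l\ge2$ let $\mathcal S_l$ be the finite set of maps from words of $l-1$ digits to single digits. For $s\in\mathcal S_l$, the {\em rule} $s$ generates digit $l$ from the earlier digits by
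\[
Z_l=s(Z_1,\ldots,Z_{l-1})+W\cdot I\{Z_1<a\}\pmod b,
\]
where $W$ is a new independent variable, uniform on $\{0,\ldots,a-1\}$. Let $f_s$ be the density obtained when digit $l$ follows the rule $s$ and all other digits are independent and uniform.

On $[0,c)$ the density $f_s$ equals $1/c$ on a set of length $c^2$. On $[c,1)$ it equals $b$ on a set of length $(1-c)/b$. It vanishes elsewhere. Hence
\begin{equation}\label{dist}
d(f_s)\le\|f_s-q\|=2(1-c)\le t,\qquad
\|f_s-u\|=2-2c^2-\frac{2(1-c)}{b}\ge\beta+\gamma .
\end{equation}

\head{Processes.} Let positions $2\le l_1<l_2<\cdots$ and numbers $\rho_j\in(0,1)$ be given. Let $S^1,S^2,\ldots$ be independent stationary Markov chains, with $S^j=(S^j_i)_{i\ge1}$ taking values in $\mathcal S_{l_j}$. The chain $S^j$ starts from the uniform distribution. At each step it is redrawn uniformly with probability $\rho_j$, and otherwise it stays put. Generate the digits of $X_i$ from left to right, using the rule $S^j_i$ at position $l_j$ and independent uniform digits at all other positions. Call the law of this process $P_\infty$.

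Let $P_j$ be the law obtained when rules are used only at $l_1,\ldots,l_j$. Let $P_{j,s}$ be the law obtained when, in addition, $S^j_i$ is replaced by a fixed $s\in\mathcal S_{l_j}$ for all $i$.

Each of these processes is a coordinatewise function of countably many independent stationary mixing sequences. It is therefore stationary and ergodic. The map $S^j_i$ is uniform on $\mathcal S_{l_j}$ and independent of the earlier digits of $X_i$, so the digit it generates is uniform given those digits. Thus the marginal density is $u$ under $P_\infty$ and $f_s$ under $P_{j,s}$.

We claim that for every event $G$ determined by $X_1,\ldots,X_n$,
\begin{equation}\label{tv}
|P_\infty(G)-P_j(G)|\le n^2\,b^{-(l_{j+1}-l_j-1)} .
\end{equation}
Consider the $n$ words formed by the first $l_{j+1}-1$ digits of $X_1,\ldots,X_n$. They have the same joint law under $P_j$ and $P_\infty$. Their digits after position $l_j$ are independent and uniform, so the probability that two words coincide is at most the right side of \eqref{tv}.

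If the words are distinct, so are all their extensions. For $k>j$, condition on the digits before position $l_k$ and on the times at which $S^k$ is redrawn. The maps $S^k_1,\ldots,S^k_n$ are then evaluated at distinct arguments, and the resulting values are independent and uniform. Hence, given distinct words, all later digits are independent and uniform under $P_\infty$, as they are under $P_j$. This proves \eqref{tv}.

\head{Choice of parameters.} Let $l_1=2$, and suppose that $l_1,\ldots,l_j$ and $\rho_1,\ldots,\rho_{j-1}$ have been chosen. They determine the finitely many laws $P_{j,s}$. By our supposition and \eqref{dist}, there is $n_j\ge j$ such that
\[
P_{j,s}\{\|\phi_{n_j}-f_s\|\le\beta\}\ge\frac12\qquad\text{for all } s\in\mathcal S_{l_j}.
\]
Let $G_j=\{\|\phi_{n_j}-u\|\ge\gamma\}$. By \eqref{dist}, $P_{j,s}(G_j)\ge1/2$ for every $s$. Set $\rho_j=1/(8n_j)$, and choose $l_{j+1}$ so large that the right side of \eqref{tv} is at most $1/8$ for $n=n_j$.

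With probability at least $7/8$ the chain $S^j$ is not redrawn up to time $n_j$. Given this event, the law of the first $n_j$ observations under $P_j$ is the average of their laws under the $P_{j,s}$. Hence
\[
P_\infty(G_j)\ge P_j(G_j)-\frac18\ge\frac7{16}-\frac18>\frac14\qquad\text{for every } j.
\]
This contradicts consistency in probability under $P_\infty$.

Finally, for the process provided by the theorem, $\|\phi_n-f\|>\beta$ infinitely often with probability at least $1/2$. Almost every path lies in $\Omega(f)$, which gives the last assertion. $\Box$

\section{Proof of Theorem \ref{rem}}\label{S5}

The proof uses the fact that the pointwise median of many densities in $\F_B$ can oscillate much faster than any one of them. Inequality \eqref{hyp} will force the estimate to follow this median.

Fix $D\in(0,1]$ and put
\[
a=\frac1{12}\min\{1,R_\eta(D)\},\qquad M=\Big\lfloor\frac B{4a}\Big\rfloor\ge\frac B{8a}.
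\]
Let $N$ be the largest odd integer not exceeding $\max\{1,\,1/(8(\eta+4a))\}$. Then $N\ge1/(24(\eta+4a))$. Since $\eta a^2\le BD/144$ and $4a^3\le BD/432$,
\begin{equation}\label{small}
\frac a{2MN}\le\frac{96\,a^2(\eta+4a)}B\le\frac89D .
\end{equation}

Let $\sigma(y)=1-2(\lfloor y+\frac12\rfloor-\lfloor y\rfloor)$. This function has period one, and equals $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. Define densities on $[0,1)$ by
\[
u(x)=1,\qquad v(x)=1+a\,\sigma(MNx),\qquad q_i(x)=1+a\,\sigma(Mx+i/N)\quad(0\le i<N).
\]
Each $q_i$ has variation at most $4aM\le B$, so $q_i\in\F_B$. Put $d_i=\|v-q_i\|\le2a$.

As $N$ is odd, Hermite's identity $\sum_{i<N}\lfloor y+i/N\rfloor=\lfloor Ny\rfloor$ gives $\sum_{i<N}\sigma(y+i/N)=\sigma(Ny)$. So at each point of $[0,1)$, exactly $(N+1)/2$ of the $q_i$ equal $v$, and the others equal $2-v$. Pair each of the latter with one of the former and apply the triangle inequality. For every real function $g$ this gives
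\[
\sum_i|g-q_i|\ge|g-v|+\sum_i|v-q_i| ,
\]
which is also true outside $[0,1)$. For $g\in L_1$ we conclude that
\begin{equation}\label{median}
\|g-v\|\le\sum_{i<N}\big(\|g-q_i\|-d_i\big).
\end{equation}

Let $0<\gamma<D/9$. Choose $n$ and $x_1,\ldots,x_n\in[0,1)$ with $D_n(v)\le\gamma$, for instance equally spaced quantiles of $v$. Let $g$ be the estimate $\phi_n$ computed from these data. By \eqref{hyp}, $g\in L_1$.

For $j\ge1$ let $E_j$ be the set of $x\in[0,1)$ for which the fractional part of $2MNjx$ is less than $2a$, and define
\[
f_{i,j}=q_i+\frac{v-q_i}{2a}\,I_{E_j}.
\]
This function is nonnegative, because $q_i=1+a$ and $v-q_i=-2a$ wherever $v<q_i$. Both $v$ and $q_i$ are constant on the intervals of the grid with mesh $1/(2MNj)$. Hence $f_{i,j}$ and $v$ have the same integral over each such interval. It follows that $f_{i,j}$ is a density, and that $D_n(f_{i,j})\le2\gamma$ for large $j$. Moreover $d(f_{i,j})\le\|f_{i,j}-q_i\|=d_i$.

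Splitting the integral over $E_j$ and its complement, we find
\[
\|g-f_{i,j}\|\ge\|g-q_i\|+d_i-2\int_{E_j}|g-q_i| .
\]
As $j\to\infty$ the last integral tends to $2a\int_0^1|g-q_i|$. Applying \eqref{hyp} to $f_{i,j}$ and passing to the limit gives
\[
(1-4a)\|g-q_i\|\le(1+\eta)d_i+r(2\gamma).
\]
Since $1-4a\ge1/2$, we obtain $\|g-q_i\|-d_i\le2(\eta+4a)d_i+2r(2\gamma)$. By \eqref{median},
\[
\|g-v\|\le2(\eta+4a)\sum_{i<N}d_i+2Nr(2\gamma)\le\frac a2+2Nr(2\gamma).
\]
The last step holds for $N=1$ because then $d_0=0$, and for $N>1$ because then $N(\eta+4a)\le1/8$.

The measures $\mu_u$ and $\mu_v$ differ by at most $a/(2MN)$ on every interval, so $D_n(u)\le D$ by \eqref{small}. As $u\in\F_B$ and $\|u-v\|=a$, inequality \eqref{hyp} gives
\[
r(D)\ge\|g-u\|\ge\frac a2-2Nr(2\gamma).
\]
Letting $\gamma\to0$ completes the proof. $\Box$

\section{Proof of Theorem \ref{nohist}}\label{S6}

Suppose that $\phi_n=\emp\circ\Pi_{k_n}$ satisfies \eqref{oracle} for all stationary sequences. Choose an integer $L>2/\alpha(1)$ and put $s=L+1/3$. Let $q$ be the uniform density on $[0,s)$, and let $f$ be the average of $q$ and the uniform density on $[-L,0)$. Both $q$ and $f$ belong to $\F(\alpha)$.

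For $l\ge1$ form a density $f_l$ by moving the mass of $f$ within each cell $A$ of $\Pi_l$. If $A$ meets $[0,s)$, spread its mass uniformly over the left half of $A\cap[0,s)$. If $A\subseteq[-L,0)$, spread its mass uniformly over a subinterval of relative length $\zeta_l$, to be chosen below. Then $f_l$ equals $q$ on half of $[0,s)$ and vanishes on the other half. Hence $d(f_l)\le\|f_l-q\|=1$.

For $k\le l$ we have $f_l\circ\Pi_k=f\circ\Pi_k$. On $[0,s)$ this histogram is at most $q/2$. The inequality is strict on the cell containing $s$, because $s$ is not a dyadic rational. Thus the integral of $\min(f_l,f_l\circ\Pi_k)$ over $[0,\infty)$ is less than $1/4$. Its integral over the negative half-line is $\zeta_l/2$. For sufficiently small $\zeta_l$ we therefore have
\[
\|f_l\circ\Pi_k-f_l\|>\frac32=\psi(1)\ge\psi(d(f_l))\qquad(0\le k\le l).
\]
By \eqref{scheffe} and \eqref{oracle}, along every sequence in $\Omega(f_l)$ one has $k_n>l$ for all large $n$.

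Let $G_l$ be the union of the right halves of the cells of $\Pi_l$ in $[0,L)$. Then $\mu_{f_l}(G_l)=0$, while $\mu_f(G_l)=L/(4s)\ge3/16$. When $k_n>l$ we have $\int_{G_l}\phi_n=\emp(G_l)$. So along every sequence in $\Omega(f_l)$,
\begin{equation}\label{far}
\|\phi_n-f\|>\frac18\qquad\text{for all large } n .
\end{equation}

It remains to join such sequences together. Choose $\bx^{(l)}\in\Omega(f_l)$. The discrepancy of a stationary sequence from its limiting density tends to zero \cite[Lemma 3]{NMK}. So there is $m_l$ such that every initial segment of $\bx^{(l)}$ of length at least $m_l$ has discrepancy at most $1/l$ from $f_l$.

Set $n_0=0$. Once $x_1,\ldots,x_{n_{l-1}}$ have been chosen, append $\bx^{(l)}$ to them. The result lies in $\Omega(f_l)$. By \eqref{far} we may cut it at a time $n_l>\max\{n_{l-1},\,l\,m_{l+1}\}$ at which
\[
D_{n_l}(f_l)\le\frac1l\qquad\text{and}\qquad\|\phi_{n_l}-f\|>\frac18 .
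\]
Repeating this step defines an infinite sequence $\bx$.

The measures $\mu_{f_l}$ and $\mu_f$ agree on the cells of $\Pi_l$, so they differ by at most $2^{1-l}$ on every interval. Let $n_l\le n\le n_{l+1}$. The first $n_l$ terms of $\bx$ have discrepancy at most $1/l+2^{1-l}$ from $f$. The next $n-n_l$ terms obey the same bound if there are at least $m_{l+1}$ of them. Otherwise they make up at most a fraction $1/l$ of the sample. In both cases $D_n(f)\le2/l+2^{1-l}$, and so $\bx\in\Omega(f)$. But $d(f)=0$, and $\|\phi_{n_l}-f\|>1/8$ for every $l$. This contradicts \eqref{oracle}. $\Box$

\end{document}
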